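\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newproof{pf}{Proof}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\Hup}{\overline{H}}
\newcommand{\Hlo}{\underline{H}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Approximating invariance entropy can require exponentially large finite abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
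Invariance entropy is the least data rate needed to keep a control system in a prescribed set. Upper bounds for it can be computed from finite abstractions. We study the smallest gap between such a bound and the true value that can be achieved with $N$ cubical cells. For $C^2$ systems with small inputs and controllable linearization near a mixing isolated hyperbolic set, the gap is $O(\log\log N/\log N)$. For affine horseshoes satisfying a non-tiling condition, including the two-strip horseshoe with expansion three, it is at least $c/\log N$. For a class of fully actuated, volume-expanding systems that contains a $C^3$-open set of planar maps, it has exact order $1/\log N$. In the last two cases, accuracy $\ep$ thus requires $2^{c/\ep}$ cells already in dimension two, even with adaptive cell sizes, input words of any length and unlimited controller memory. The same estimates, with $1/\delta$ in place of $N$, hold for the additional data rate caused by disturbances of size $\delta$.
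\end{abstract}

\end{frontmatter}

\section{Introduction}

A controller that receives its measurements over a digital channel can keep the state in a set $Q$ only if the channel is fast enough. The critical bit rate is the \emph{invariance entropy (IE)} \cite{ColoniusKawan,Nair}. For linear systems it is governed by the unstable eigenvalues. For nonlinear systems, explicit values are rare and one has to compute.

Tomar, Kawan and Zamani \cite{TKZ} gave the first numerical methods. They divide the state set into cells, synthesize a controller for the resulting finite abstraction, and read off an upper bound for the IE from a graph. The bound comes with a controller that realizes it. They left open how far these bounds are from the IE and how to choose partitions of low entropy. Their experiments show what is at stake. For a linear system they obtain $1.06$ against a true value of $1.003$. For a H\'enon horseshoe they obtain $2.39$ against an expected value of about $0.70$.

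In this paper, we ask how small the gap can be made by \emph{any} abstraction with $N$ cells. We prove three results.
\begin{enumerate}
\item[(1)] Near a mixing isolated hyperbolic set of a $C^2$ system with small inputs and controllable linearization, a uniform grid and a greedy choice of input words give a gap of at most $C\log\log N/\log N$ (Theorem~\ref{thm1}). This covers the H\'enon horseshoe.
\item[(2)] In this class, the estimate is optimal up to the factor $\log\log N$. For affine horseshoes whose digit sets fail to tile a lattice, the gap is at least $c/\log N$ (Theorem~\ref{thm2}). For two strips and integer expansion $a\ge3$, this happens if $a$ is odd, while a finite abstraction attains the IE if $a$ is even.
\item[(3)] Slow convergence can persist under perturbation. For a class of fully actuated, volume-expanding systems containing a $C^3$-open set of planar maps, the gap lies between $c/\log N$ and $C/\log N$ (Theorem~\ref{thm3}).
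\end{enumerate}
In (2) and (3), the number of cells needed for accuracy $\ep$ is therefore exponential in $1/\ep$. This obstacle is different from the curse of dimensionality, since it occurs in the plane. It cannot be removed by local grid refinement, longer input words, better determinization or controller memory.

The results also have a meaning independent of any algorithm. They hold, with $1/\delta$ in place of $N$, for the increase of the IE under an additive disturbance of size $\delta$. In (2) and (3), a feedback loop whose data rate is within $\ep$ of the disturbance-free optimum can tolerate disturbances of size at most $2^{-c/\ep}$.

Both lower bounds rest on the same observation. An abstraction with $N$ cells can follow the fine structure of a set for only about $\log N$ steps, and in every window of this length a fixed fraction of a bit is lost. In (2), the loss comes from overlaps between translates of a Cantor set. In (3), it comes from sets that are thinner than the cells.

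{\bf Brief literature review.} The deterministic theory is presented in \cite{KawanBook}. A formula for hyperbolic control sets in continuous time is proved in \cite{DSK}. In discrete time, Kawan \cite{KawanChaos} bounds the IE of a hyperbolic set from below by an escape rate and shows tightness in two extreme cases. Robustness questions are studied qualitatively in \cite{HagiharaNair,DSKrobust}. The IE of uncertain systems is developed in \cite{TRZ}, together with a lower bound for linear systems in which the disturbance contributes a term of order $\delta$. The cycle mean formula of \cite{TKZ} is extended in \cite{ZHZ}, and a design based on vector quantization is proposed in \cite{YTM}. To our knowledge, neither a convergence rate nor a lower bound on the size of abstractions was available for the IE of nonlinear systems.

{\bf Related work:} Delimpaltadakis and Gleizer \cite{DG} bound the size of abstractions of autonomous systems from below. Their measure of accuracy is the mean deviation of trajectories over a finite horizon, and they do not treat control data rates. Our proofs borrow several ideas. Theorem~\ref{thm1} uses the escape-rate bound of \cite{KawanChaos} and the greedy covering argument, see \cite{Lovasz}. Theorem~\ref{thm2} builds on the study of inefficient coverings of $\Z$ by translates \cite{Newman,BJR}. The upper bound in Theorem~\ref{thm3} uses Ma\~n\'e's idea of exchanging expanding and contracting directions \cite{Bochi}, in the form in which Bochi and Morris \cite{BochiMorris} apply it to the lower spectral radius.

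{\bf Notation:} Logarithms have base $2$. Discrete intervals are written as $[a;b]$ and $[a;b)$. We use $|x|$ for the maximum norm, $\#A$ for cardinality, $\vol$ for Lebesgue measure, and $\mathsf{N}_r(A)$ for the closed $r$-neighborhood of a set or point. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system and on the sets $U,K,Q$ below, but not on $n$, $N$, $\delta$ or the abstraction.

\section{Background on invariance entropy}\label{sec_background}

We consider the system
\begin{equation*}
  \Sigma:\quad x_{t+1}=f(x_t,u_t),\qquad u_t\in U,
\end{equation*}
where $f:\R^d\times\R^m\to\R^d$ is $C^2$ and $U\subset\R^m$ is compact. Its trajectories are denoted by $\varphi(t,x,\omega)$. We fix a compact set $Q$ and a compact set $K\subset\inter Q$ of initial states with nonempty interior. Let $L\ge2$ be a common Lipschitz constant on $Q$ of the maps $f(\cdot,u)$, $u\in U$. For a word $\omega\in U^n$, put $\varphi_\omega:=\varphi(n,\cdot,\omega)$ and
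\begin{equation*}
  Q(\omega):=\{x:\varphi(t,x,\omega)\in Q\ \text{for all } t\in[0;n]\}.
\end{equation*}
If $r_{\inv}(n)$ is the least number of sets $Q(\omega)$, $\omega\in U^n$, that cover $K$, the IE is
\begin{equation*}
  h:=h_{\inv}(K,Q):=\limsup_{n\to\infty}\frac1n\log r_{\inv}(n).
\end{equation*}
The same formula with $K=Q$ defines $h_{\inv}(Q)$.

\subsection{Bounds from finite abstractions}

A \emph{cell} is a cube $z+[0,s)^d$ with $s>0$. A \emph{cell system} $\BC$ is a finite family of disjoint cells contained in $Q$. Their sizes may differ. An \emph{abstract controller} consists of a cell system $\BC$ whose union $\bar Q$ contains $K$, a partition $\AC$ of $\bar Q$ into unions of cells, a number $\tau\in\N$ and a map $G:\AC\to U^\tau$ such that
\begin{equation*}
  A\subseteq Q(G(A)),\qquad \varphi_{G(A)}(A)\subseteq\bar Q\qquad(A\in\AC).
\end{equation*}
Let $T:\bar Q\to\bar Q$ be the map that equals $\varphi_{G(A)}$ on $A$.

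Two numbers are attached to such a controller in \cite{TKZ}. Call a sequence of cells a \emph{path} if $T(B_i)\cap B_{i+1}\ne\emptyset$ for all $i$. Let $\WC_k$ be the set of words $A_0\dots A_{k-1}$ over $\AC$ for which there is a path with $B_i\subseteq A_i$. The first number is
\begin{equation*}
  h(\BC,\AC):=\lim_{k\to\infty}\frac1k\log\#\WC_k .
\end{equation*}
For the second, draw an edge from $A$ to $A'$ if $T(A)\cap A'\neq\emptyset$, and weight it by the logarithm of the out-degree of $A$. Let $w^*_{\rm m}$ be the maximum cycle mean of this graph. Then
\begin{equation}\label{eq_chain}
  h\le \frac{h(\BC,\AC)}{\tau}\le\frac{w^*_{\rm m}}{\tau}.
\end{equation}
The first inequality holds because $r_{\inv}(k\tau)\le\#\WC_k$. The second is \cite[Thm.~1 and Prop.~1]{TKZ}, applied to the $\tau$-step system. Our upper estimates concern the larger bound:
\begin{equation*}
  \Hup(N):=\inf\ w^*_{\rm m}/\tau,
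\end{equation*}
where the infimum is over all abstract controllers with $\#\BC\le N$.

For the lower estimates we allow much more. A \emph{scheme of depth $k$} on $(\BC,\tau)$ is a finite rooted tree of depth $k$ with the following data. Each node $v$ carries a union of cells $S_v$, which is nonempty at the root. Each node $v'$ other than the root carries a word $\omega_{v'}\in U^\tau$. For every node $v$ of depth less than $k$ and every cell $B\subseteq S_v$, there is a child $v'$ of $v$ with
\begin{equation}\label{eq_scheme}
  B\subseteq Q(\omega_{v'}),\qquad \varphi_{\omega_{v'}}(B)\subseteq S_{v'}.
\end{equation}
One may think of $v$ as a history of transmitted messages and of $S_v$ as the cells that the abstraction considers possible after this history. There is no restriction on memory. Let $R_k$ be the least possible number of nodes at depth $k$, with $R_k=\infty$ if there is no scheme, and define
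\begin{align*}
  \mathrm{rate}(\BC,\tau)&:=\limsup_{k\to\infty}\frac{\log R_k}{k\tau},\\
  \Hlo(N)&:=\inf\{\mathrm{rate}(\BC,\tau):\#\BC\le N,\ \tau\in\N\}.
\end{align*}

\subsection{Uncertain systems}

For $\delta>0$, consider
\begin{equation*}
  \Sigma_\delta:\quad x_{t+1}\in F(x_t,u_t):=f(x_t,u_t)+[-\delta,\delta]^d .
\end{equation*}
We recall the entropy of \cite{TRZ}. An \emph{invariant cover} of a compact set $Q'$ is a finite cover $\AC$ of $Q'$ by subsets, together with a map $G:\AC\to U$ such that $F(A,G(A))\subseteq Q'$. Regard a set $\JC\subseteq\AC^k$ as the tree of its prefixes. It is \emph{spanning} if the children of the root cover $Q'$, and the children of every shorter prefix ending in $A$ cover $F(A,G(A))$. Its \emph{expansion number} $\NC(\JC)$ is the largest product of the numbers of children along a branch. It satisfies $\#\JC\le\NC(\JC)$ by \cite[Lem.~2]{TRZ}. The entropy of the cover is $\lim_k k^{-1}\log\min_\JC\NC(\JC)$, and $\bar h_{\inv}(Q')$ is the infimum over all invariant covers. We put
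\begin{equation*}
  h_\delta:=\inf\{\bar h_{\inv}(Q'):Q'\text{ compact},\ K\subseteq Q'\subseteq Q\}.
\end{equation*}
The input words of a spanning set also serve the undisturbed system, so $h\le h_\delta$.

\section{Relationship between the bounds}\label{sec_relation}

This section compares the quantities just defined and provides the tools for estimating them.

\begin{prop}\label{prop1}
Every abstract controller satisfies $\mathrm{rate}(\BC,\tau)\le h(\BC,\AC)/\tau$. In particular, $\Hlo(N)\le\Hup(N)$. Moreover,
\begin{equation*}
  \Hlo(N)\le h_\delta\quad\text{if } N\ge \vol(Q)\,(L+1)^d\delta^{-d}.
\end{equation*}
\end{prop}

\begin{pf}
Take the words in $\WC_j$ as the nodes of depth $j$. The root carries $\bar Q$. The node $A_0\dots A_{j-1}$ carries the word $G(A_{j-1})$ and the union of the last cells $B_j$ of all paths $B_0,\dots,B_j$ with $B_i\subseteq A_i$ for $i<j$. This is a scheme, so $R_k\le\#\WC_k$.

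For the last claim, let $\BC$ consist of the cubes of the uniform grid of mesh $\eta:=\delta/(L+1)$ that lie in $Q$. Then $\#\BC\le N$. Let $\JC$ be a spanning set for an invariant cover of $Q'\subseteq Q$. To the root of $\JC$ assign the cells contained in $Q'$. There are such cells because $Q'$ contains a cube of side $2\delta$. To a prefix ending in $A$ assign the input $G(A)$ and the cells contained in $F(A,G(A))$.

Given a cell $B$ of a node, choose $x\in B$ and a child whose last letter $A'$ contains $x$. Every grid cube that meets $f(B,G(A'))$ lies within distance $(L+1)\eta=\delta$ of $f(x,G(A'))$, and hence in $F(A',G(A'))$. Thus \eqref{eq_scheme} holds with $\tau=1$, and $R_k\le\#\JC\le\NC(\JC)$. \hfill\qed
\end{pf}

Upper estimates will come from block codes with a safety margin. A \emph{code} of length $\tau$, size $M$ and margin $\mu>0$ consists of a compact set $X$ and a set $\Omega\subseteq U^\tau$ with $\#\Omega\le M$ such that the following holds. Each $x\in K\cup X$ has a word $\omega\in U^\tau$ with
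\begin{equation*}
  \mathsf{N}_\mu(\varphi(t,x,\omega))\subseteq Q\ \ (t\in[0;\tau]),\qquad
  \mathsf{N}_\mu(\varphi_\omega(x))\subseteq X,
\end{equation*}
and this word belongs to $\Omega$ if $x\in X$.

\begin{prop}\label{prop2}
Given a code, put $\eta:=\mu L^{-\tau}/2$. If $N\ge\vol(Q)\eta^{-d}$ and $\delta\le\eta$, then
\begin{equation*}
  \Hup(N)\le\frac{\log M}{\tau},\qquad h_\delta\le\frac{\log M}{\tau}.
\end{equation*}
The first bound is realized on the uniform grid of mesh $\eta$.
\end{prop}

\begin{pf}
Perturb a trajectory of the code by an initial error and by disturbances, each of size at most $\eta$. By induction, the error at time $t\le\tau$ is at most $\eta(1+L+\dots+L^t)\le\mu$. The perturbed trajectory therefore stays in $Q$ and ends in $X$.

Let $\BC$ consist of the grid cubes that meet $K\cup X$. In each of them choose a point of $K\cup X$, in $X$ if possible, and give the cube the word of this point. Group the cubes with the same word $\omega$ into a set $A_\omega$. This defines an abstract controller with at most $N$ cells. All images lie in $X$, and $X$ meets only the sets $A_\omega$ with $\omega\in\Omega$. Hence all out-degrees are at most $M$, and $w^*_{\rm m}\le\log M$.

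For $t\in[0;\tau)$, let $A_{\omega,t}$ be the set that $\Sigma_\delta$ can reach at time $t$ from the closure of $A_\omega$ under $\omega$. Give it the input $\omega_t$. If a set has several labels $(\omega,t)$, keep one with the smallest $t$. These sets form an invariant cover of their union $Q'$, which is compact and lies between $K$ and $Q$.

Build a spanning set as follows. The children of the root are all the sets. For $t<\tau-1$, the only child of $A_{\omega,t}$ is $A_{\omega,t+1}$. The children of $A_{\omega,\tau-1}$ are the sets $A_{\omega',0}$ with $\omega'\in\Omega$. Along a branch, the index $t$ increases by at most one per step and returns to zero at every branching. Branchings below the root are thus at least $\tau$ steps apart, and each has at most $M$ children. This gives the second bound. \hfill\qed
\end{pf}

We will apply this proposition in the following form. Suppose that for every large $n$ there is a code with
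\begin{equation}\label{eq_family}
  n\le\tau\le Cn,\quad \mu\ge2^{-Cn},\quad \log M\le h\tau+E(n).
\end{equation}
Then $\eta\ge2^{-Cn}$, so there is a constant $C_0$ such that
\begin{equation}\label{eq_convert}
  \Hup(N)\le h+\frac{E(n)}{n},\qquad h_\delta\le h+\frac{E(n)}n
\end{equation}
whenever $n$ is large, $N\ge2^{C_0n}$ and $\delta\le2^{-C_0n}$.

For the lower estimates, fix a multiple $n$ of $\tau$. In a scheme, write $w\succ v$ if $w$ is a descendant of $v$ lying $n/\tau$ levels below it, and let $\omega_{vw}\in U^n$ be the concatenation of the words between them. We use this notation only for nodes $v$ that are at least $n/\tau$ levels above the bottom. By \eqref{eq_scheme},
\begin{equation}\label{eq_desc}
  S_v\subseteq\bigcup_{w\succ v}\bigl(Q(\omega_{vw})\cap\varphi_{\omega_{vw}}^{-1}(S_w)\bigr).
\end{equation}

\begin{lem}\label{lem_potential}
Let $\#\BC\le N$ and $\mathrm{rate}(\BC,\tau)<\infty$.
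\begin{enumerate}
\item[(a)] Let $\psi$ be an outer measure that is positive and finite on cells, and let $\lambda>1$. Suppose that $\psi(\varphi_\omega(B))\ge\lambda^\tau\psi(B)$ whenever $B\in\BC$, $\omega\in U^\tau$ and $B\subseteq Q(\omega)$. Then $\lambda^\tau\le N$.
\item[(b)] Let $\Phi$ be a nonnegative function on unions of cells that is positive on the nonempty ones. If $\sum_{w\succ v}\Phi(S_w)\ge\Gamma\,\Phi(S_v)$ in every scheme, then $\mathrm{rate}(\BC,\tau)\ge n^{-1}\log\Gamma$.
\end{enumerate}
\end{lem}

\begin{pf}
(a) In \eqref{eq_scheme}, some cell $B'\subseteq S_{v'}$ has $\psi(B')\ge\lambda^\tau\psi(B)/N$. If $\lambda^\tau>N$, a scheme of depth at least $N$ would contain $N+1$ cells with strictly increasing values of $\psi$. This is impossible.

(b) For $k=jn/\tau$, iteration gives $R_k\max\Phi\ge\Gamma^j\min_{S\neq\emptyset}\Phi(S)$. Let $j\to\infty$. \hfill\qed
\end{pf}

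\section{Upper bounds: hyperbolic case}\label{sec_hyp}

Write $f_0:=f(\cdot,0)$. We make two assumptions.
\begin{enumerate}
\item[(H1)] The map $f_0$ is a diffeomorphism from a neighborhood of $Q$ onto its image. The set $\Lambda$ of points with a full $f_0$-orbit in $Q$ is nonempty, contained in $\inter Q$, uniformly hyperbolic and topologically mixing.
\item[(H2)] There is $k_0\in\N$ such that, for every $p\in\Lambda$, the derivative of $\omega\mapsto\varphi(k_0,p,\omega)$ at $\omega=0$ is surjective.
\end{enumerate}
Assumption (H2) says that the linearization along orbits in $\Lambda$ is controllable. It allows $m<d$.

\begin{thm}\label{thm1}
Under (H1) and (H2), there is $\ep_0>0$ with the following property. Let $U\subseteq[-\ep_0,\ep_0]^m$ be compact with $0\in\inter U$, and let $K$ be a sufficiently small compact neighborhood of $\Lambda$. Then, for all large $N$ and small $\delta$,
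\begin{align*}
  0\le \Hup(N)-h&\le C\,\frac{\log\log N}{\log N},\\
  0\le h_\delta-h&\le C\,\frac{\log\log(1/\delta)}{\log(1/\delta)}.
\end{align*}
\end{thm}

The proof occupies the remainder of this section. We first state the facts from hyperbolic dynamics that we need. Let $\theta$ be the shift on input sequences. Call $p,p'\in\Lambda$ \emph{$(n,r)$-close} if $|f_0^tp-f_0^tp'|\le r$ for all $t\in[0;n]$. There are $\rho_0>0$ and a closed cube $V\subset\R^m$ centered at $0$ with the following properties.

\begin{enumerate}
\item[(F1)] \emph{Persistence.} There is a continuous map $\xi:\Lambda\times V^\Z\to\R^d$ with $\xi(p,0)=p$ such that $\xi_t(p,\omega):=\xi(f_0^tp,\theta^t\omega)$, $t\in\Z$, is a trajectory with input $\omega$.
\item[(F2)] \emph{Volume lemma.} Let $j(p,\omega)$ be the logarithm of the unstable determinant at $\xi(p,\omega)$, a bounded function, and let $j_n(p,\omega):=\sum_{t\in[0;n)}j(f_0^tp,\theta^t\omega)$. Let $T_n(p,\omega,r)$ be the set of all $x$ with $|\varphi(t,x,\omega)-\xi_t(p,\omega)|\le r$ for $t\in[0;n]$. For every $r\in(0,\rho_0]$ there is $C_r$ such that, for all $n,p,\omega$,
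\begin{equation*}
  C_r^{-1}\le 2^{j_n(p,\omega)}\vol T_n(p,\omega,r)\le C_r .
\end{equation*}
\item[(F3)] The map $f_0|_\Lambda$ is expansive with constant $\rho_0$ and has the shadowing property. It also has specification: for every $s>0$ and all large $k$, given $p,q\in\Lambda$ and $n\in\N$, there is $\tilde q\in\Lambda$ such that $|\tilde q-p|\le s$ and $f_0^k\tilde q$ is $(n,s)$-close to $q$.
\end{enumerate}
For (F1) and (F2), see \cite{Liu} and \cite[Sec.~3]{KawanChaos}. The volume lemma goes back to \cite{BowenRuelle}. For (F3), see \cite[Secs.~6.4, 18.1 and 18.3]{KH}.

Fix $\rho\in(0,\rho_0/10]$ with $\mathsf{N}_{3\rho}(\Lambda)\subseteq Q$. Choose $\ep_0$ so small that $[-\ep_0,\ep_0]^m\subseteq V$ and the following holds for inputs in this cube.
\begin{enumerate}
\item[(E1)] $|\xi(p,\omega)-p|\le\rho$.
\item[(E2)] The maps $f(\cdot,u)$ are injective on $Q$, with Jacobian determinants bounded away from zero.
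\item[(E3)] Trajectories that start close enough to $\Lambda$ stay in $\mathsf{N}_{2\rho}(\Lambda)$ for $k_0$ steps.
\item[(E4)] There is $k_1$ such that every trajectory $x_0,\dots,x_{n+2k_1}$ in $Q$ has a point $p\in\Lambda$ with $|x_{k_1+t}-f_0^tp|\le\rho$ for $t\in[0;n]$.
\end{enumerate}
The first three follow from continuity. For (E4), compactness and (H1) show that $x_{k_1},\dots,x_{k_1+n}$ are as close to $\Lambda$ as we wish if $k_1$ is large and $\ep_0$ is small. Nearby points of $\Lambda$ then form a pseudo-orbit, which can be shadowed in $\Lambda$.

Let $E_n\subset\Lambda$ be a maximal set in which no two distinct points are $(n,5\rho)$-close. Every point of $\Lambda$ is then $(n,5\rho)$-close to a point of $E_n$. Put
\begin{equation*}
  Z_n:=\sup_{\omega\in U^\Z}\sum_{p\in E_n}2^{-j_n(p,\omega)}.
\end{equation*}
The next lemma contains a version of the escape-rate bound of \cite{KawanChaos}. For our purpose it is essential that the estimate for $Z_n$ loses only a constant factor.

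\begin{lem}\label{lem_escape}
The limit $\gamma:=-\lim_n n^{-1}\log Z_n$ exists and is finite. Moreover, $Z_n\ge c\,2^{-\gamma n}$ for all $n$, and $h\ge\gamma$.
\end{lem}

\begin{pf}
Let $p,p'$ be $(n,5\rho)$-close and let $\omega,\omega'$ agree on $[0;n)$. By (E1), $T_n(p,\omega,\rho)\subseteq T_n(p',\omega',8\rho)$, and the same holds with the roles exchanged. Hence (F2) gives
\begin{equation}\label{eq_dist}
  |j_n(p,\omega)-j_n(p',\omega')|\le C .
\end{equation}

To $p\in E_{n+n'}$ assign a point of $E_n$ that is $(n,5\rho)$-close to $p$ and a point of $E_{n'}$ that is $(n',5\rho)$-close to $f_0^np$. Two points with the same pair are $(n+n',10\rho)$-close. By expansiveness and compactness, there is a fixed $k_2$ such that their orbits are within $5\rho$ of each other except at the first and the last $k_2$ times. They must be separated at one of these times. So the number of points with a given pair is bounded, and \eqref{eq_dist} yields $Z_{n+n'}\le CZ_nZ_{n'}$. Fekete's lemma, applied to $\log(CZ_n)$, gives the limit and the inequality $CZ_n\ge2^{-\gamma n}$. The limit is finite because $j$ is bounded.

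Let $\omega\in U^{n+2k_1}$, extended by zeros. By (E4) and (E1),
\begin{equation*}
  \varphi(k_1,Q(\omega),\omega)\subseteq\bigcup_{p\in E_n}T_n(p,\theta^{k_1}\omega,7\rho).
\end{equation*}
By (E2) and (F2), $\vol Q(\omega)\le CZ_n$. Therefore $r_{\inv}(n+2k_1)\ge\vol(K)/(CZ_n)$, and $h\ge\gamma$. \hfill\qed
\end{pf}

The second lemma says that a few random inputs spread any initial state over a ball.

\begin{lem}\label{lem_entry}
There are $\kappa,r,c>0$ and a probability measure $\nu$ on $U^{k_0}$ such that every $x\in\mathsf{N}_\kappa(\Lambda)$ has a point $p\in\Lambda$ with
\begin{equation*}
  \nu\{\omega:\varphi_\omega(x)\in Y\}\ge c\vol(Y)
\end{equation*}
for all Borel sets $Y\subseteq\mathsf{N}_r(p)$.
\end{lem}

\begin{pf}
Fix $p_0\in\Lambda$. By (H2), we can select $d$ coordinates of $\omega$ with respect to which the derivative at $0$ is invertible. Set the other coordinates to zero, and let the selected ones range over a small cube $W$ centered at $0$, so that $W\subset U^{k_0}$. By the implicit function theorem, there is $r>0$ such that, for all $x$ near $p_0$, the image of $W$ under $\omega\mapsto\varphi_\omega(x)$ contains $\mathsf{N}_r(f_0^{k_0}p_0)$. These maps are uniformly Lipschitz. So the uniform measure on $W$ has the required property for these $x$. Cover $\Lambda$ by finitely many such neighborhoods and average the measures. \hfill\qed
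\end{pf}

\begin{pf} (of Theorem~\ref{thm1})
Let $K\subseteq\mathsf{N}_\kappa(\Lambda)$ be so small that (E3) applies to it. Choose $s\in(0,\min\{\rho/2,r/3\}]$ with $\mathsf{N}_{4s}(\Lambda)\subseteq K$. Choose $k$ so large that specification holds for $s$, and that $|\xi(q,\omega)-q|\le s$ whenever $\omega$ vanishes on $[-k;k)$. The latter is possible by uniform continuity of $\xi$.

Given $n$, take $\omega^*\in U^\Z$ with $\sum_{q\in E_n}2^{-j_n(q,\omega^*)}\ge Z_n/2$. Define $\tilde\omega_{k+t}:=\omega^*_t$ for $t\in[0;n)$, and let $\tilde\omega$ vanish at all other times. We consider words of length $\tau:=k_0+n+2k$ that consist of a $\nu$-distributed prefix followed by $\tilde\omega|_{[0;n+2k)}$. Say that a word \emph{serves} $x$ if the resulting trajectory stays in $\mathsf{N}_{2\rho}(\Lambda)$ and ends in $\mathsf{N}_{2s}(\Lambda)$.

\emph{Step 1: each $x\in K$ is served with probability at least $c\,2^{-\gamma n}$.} Let $p$ be the point from Lemma~\ref{lem_entry}. For $q\in E_n$, let $\tilde q$ be given by specification, and put
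\begin{equation*}
  Y_q:=T_{n+2k}(\tilde q,\tilde\omega,s).
\end{equation*}
By the choice of $k$, the set $Y_q$ lies in $\mathsf{N}_{3s}(p)\subseteq\mathsf{N}_r(p)$, and under $\tilde\omega$ its points are in $\mathsf{N}_{2s}(\Lambda)$ at time $n+2k$. By (E1), they stay in $\mathsf{N}_{2\rho}(\Lambda)$ until then. If $Y_q$ and $Y_{q'}$ intersect, then $q$ and $q'$ are $(n,2\rho+4s)$-close, so $q=q'$. By (F2), \eqref{eq_dist} and the boundedness of $j$, we have $\vol Y_q\ge c\,2^{-j_n(q,\omega^*)}$. The union of the sets $Y_q$ thus has volume at least $cZ_n$. The claim follows from Lemmas~\ref{lem_escape} and~\ref{lem_entry} and (E3).

\emph{Step 2: greedy selection.} Choose a set of at most $2^{Cn}$ points of $K$ such that every point of $K$ is within $sL^{-\tau}$ of one of them. By Step~1 and averaging, for any subset of these points there is a word that serves a fraction at least $c\,2^{-\gamma n}$ of it. Select such words one after another, each time for the points not yet served. After
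\begin{equation*}
  M\le Cn\,2^{\gamma n}
\end{equation*}
selections, all the points are served.

A word that serves one of these points keeps every point of $K$ at distance at most $sL^{-\tau}$ within distance $s$ of its trajectory. The selected words therefore form a code with $X=K$ and margin $s$. Since $\gamma n\le h\tau$, condition \eqref{eq_family} holds with $E(n)=\log n+C$. Now apply \eqref{eq_convert} with $n=\lfloor C_0^{-1}\log N\rfloor$ and with $n=\lfloor C_0^{-1}\log(1/\delta)\rfloor$. \hfill\qed
\end{pf}

\begin{remark}\label{rem_gamma}
By \eqref{eq_chain} and Proposition~\ref{prop2}, these codes satisfy $h\le\tau^{-1}\log M$. Letting $n\to\infty$ shows that $h=\gamma$ in the setting of Theorem~\ref{thm1}.
\end{remark}

\section{Lower bounds: affine horseshoes}\label{sec_affine}

Let $b\ge2$, $a>b$ and $0<\lambda<1$. Let $I$ be a compact interval and $J:=[-1,1]$. Suppose that real numbers $d_i,e_i$, $i\in[1;b]$, are given such that the intervals $I_i:=d_i+I/a$ are disjoint and lie in $\inter I$, and the intervals $\lambda J+e_i$ are disjoint and lie in $\inter J$. Put $Q_i:=I_i\times J$ and $Q:=\bigcup_iQ_i$. We call $\Sigma$ an \emph{affine horseshoe} if $d=m=2$ and
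\begin{equation*}
  f((x,y),u)=\bigl(a(x-d_i),\ \lambda y+e_i\bigr)+u
\end{equation*}
for $(x,y)$ near $Q_i$. Then $f_0|_\Lambda$ is conjugate to the full shift on $b$ symbols, and (H1) and (H2) hold. Define the digit sets
\begin{equation*}
  D_n:=\Bigl\{\sum_{t=0}^{n-1}a^{-t}d_{i_t}: i_0,\dots,i_{n-1}\in[1;b]\Bigr\}.
\end{equation*}
The horseshoe is \emph{non-tiling} if there are $k\in\N$ and $\ell>0$ such that $D_k/\ell\subset\Z$ and $\Z$ cannot be partitioned into translates of $D_k/\ell$. Examples are given in Section~\ref{sec_parity}.

\begin{thm}\label{thm2}
Consider an affine horseshoe, with $U$ and $K$ as in Theorem~\ref{thm1}. Then $h=\log(a/b)$. If the horseshoe is non-tiling, then, for all large $N$ and small $\delta$,
\begin{equation*}
  \Hlo(N)\ge h+\frac{c}{\log N},\qquad h_\delta\ge h+\frac{c}{\log(1/\delta)}.
\end{equation*}
\end{thm}

The main point is that translates of $D_n$ cannot efficiently cover a union of few intervals, whatever their lengths are.

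\begin{lem}\label{lem_cover}
For a non-tiling horseshoe there are $c_1,C_1>0$ with the following property. Let $N\ge2$ and $n\ge C_1\log N$. Let $P\subset\R$ be a union of at most $N$ bounded intervals, and let $e:\R\to\{0,1,2,\dots\}$ be integrable. If
\begin{equation*}
  \sigma(x):=\sum_{z\in D_n}e(x-z)\ge1\quad\text{for all }x\in P,
\end{equation*}
then $\int\sigma\ge(1+c_1)\vol(P)$.
\end{lem}

\begin{pf}
Let $\Delta$ be the least distance between two of the intervals $I_i$. Two sums in $D_n$ whose indices first differ at position $t$ are at distance at least $\Delta a^{-t}$. To see this, add $a^{-n}x_*$ with a fixed $x_*\in I$ to both, subtract their common first $t$ terms and multiply by $a^t$. The results lie in different intervals $I_i$. In particular, $\#D_n=b^n$, and every element of $D_n$ has a unique representation in
\begin{equation}\label{eq_split}
  D_n=D_i+a^{-i}D_{n-i}\qquad(0<i<n).
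\end{equation}
Let $i$ be the least integer with $b^i\ge2N$, and take $C_1$ so large that $n>\max\{i,k\}$.

\emph{Case 1: $\vol(P)<\Delta a^{-i}$.} Each interval of $P$ contains at most one point of any translate of $D_i$. By \eqref{eq_split}, $\sigma=\sum_{z\in D_i}e'(\cdot-z)$ for some $e'\ge0$. Therefore
\begin{equation*}
  \vol(P)\le\int_P\sigma\le N\int e'=\frac N{b^i}\int\sigma\le\frac12\int\sigma .
\end{equation*}

\emph{Case 2: $\vol(P)\ge\Delta a^{-i}$.} There is $W\in\N$, depending only on $D_k/\ell$, such that no family of integer translates of $D_k/\ell$ covers each of $W$ consecutive integers exactly once. Otherwise, a diagonal argument would produce a partition of $\Z$.

Put $s:=\ell a^{k-n}$. By \eqref{eq_split},
\begin{equation*}
  \sigma=\sum_{z\in D_k/\ell}e''(\cdot-sz)
\end{equation*}
for some $e''$ with nonnegative integer values. Hence there is no $x$ for which $\sigma$ equals $1$ at all of the points $x,x+s,\dots,x+(W-1)s$. If $[x,x+Ws]\subseteq P$, one of these points must lie in $Y:=\{y\in P:\sigma(y)\ge2\}$. The set of such $x$ has measure at least $\vol(P)-NWs$. Since $a^i\le N^C$, this is at least $\vol(P)/2$ if $C_1$ is large. It follows that $W\vol(Y)\ge\vol(P)/2$, and
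\begin{equation*}
  \int\sigma\ge\vol(P)+\vol(Y)\ge\Bigl(1+\frac1{2W}\Bigr)\vol(P).
\end{equation*}
The lemma holds with $c_1:=1/(2W)$. \hfill\qed
\end{pf}

\begin{pf} (of Theorem~\ref{thm2})
Here $j\equiv\log a$. Since $f_0|_\Lambda$ is a full shift, $\#E_n$ lies between two constant multiples of $b^n$ for small $\rho$. Remark~\ref{rem_gamma} gives $h=\gamma=\log(a/b)$.

Let $\#\BC\le N$ and $\mathrm{rate}(\BC,\tau)<\infty$. Let $\pi$ be the projection to the first coordinate. A connected subset of $Q$ lies in a single $Q_i$, so one step of the system multiplies the length of its projection by $a$. Lemma~\ref{lem_potential}(a), with $\psi$ the outer measure of the projection, gives $a^\tau\le N$. Hence there is a multiple $n$ of $\tau$ with $C_1\log N\le n\le C\log N$.

Consider a node $v$ of a scheme. A trajectory with input $\omega$ that visits $Q_{i_0},\dots,Q_{i_{n-1}}$ has first coordinates satisfying
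\begin{equation*}
  x_0=\sum_{t=0}^{n-1}a^{-t}d_{i_t}+a^{-n}x_n-\zeta(\omega),
\end{equation*}
where $\zeta(\omega):=\sum_{t=0}^{n-1}a^{-t-1}\pi\omega_t$ does not depend on the indices $i_t$. Let $e$ be the sum, over $w\succ v$, of the indicator functions of the sets $a^{-n}\pi S_w-\zeta(\omega_{vw})$. By \eqref{eq_desc}, Lemma~\ref{lem_cover} applies to $e$ and $P=\pi S_v$. It gives
\begin{equation*}
  \Bigl(\frac ba\Bigr)^n\sum_{w\succ v}\vol(\pi S_w)\ge(1+c_1)\vol(\pi S_v).
\end{equation*}
By Lemma~\ref{lem_potential}(b), $\mathrm{rate}(\BC,\tau)\ge h+n^{-1}\log(1+c_1)$. This proves the bound for $\Hlo(N)$. The bound for $h_\delta$ follows from Proposition~\ref{prop1}. \hfill\qed
\end{pf}

\begin{remark}
The proof uses only that cells are connected and have nonempty interior. The lower bound therefore persists for $N$ cells of any such shape, for instance for polygons produced by oblique splits.
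\end{remark}

\section{Matching bounds: volume-expanding case}\label{sec_saddle}

The non-tiling condition is arithmetic. We now describe a second source of slow convergence, which survives perturbations. Let
\begin{equation*}
  f(x,u)=g(x)+u,
\end{equation*}
where $g$ is $C^2$, and assume the following.
\begin{enumerate}
\item[(S1)] The set $Q$ is convex, $g$ is injective on $Q$, and $U$ contains $Q-g(Q)$.
\item[(S2)] The minimum of $|\det Dg|$ on $Q$ is $2^\chi$ with $\chi>0$. It is attained at a single point $x^*\in\inter Q$, and $A:=Dg(x^*)$ has an eigenvalue of modulus less than one.
\item[(S3)] There are $y_1,\dots,y_k\in\inter Q$ such that the product $P:=Dg(y_k)\cdots Dg(y_1)$ satisfies $\|(PA^n)^d\|\le C\,2^{\chi n}$ for all $n$.
\end{enumerate}
By (S1), every sequence in $Q$ is a trajectory. Assumption (S2) forces $d\ge2$. Assumption (S3) says that excursions from $x^*$ can balance the expansion of $A$ against its contraction. It holds, for example, if $A$ has a real eigenbasis whose lines are permuted cyclically by $P$, because $(PA^n)^d$ is then a constant times $(\det A)^n$ times the identity.

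\begin{thm}\label{thm3}
Under (S1)--(S3), we have $h=h_{\inv}(Q)=\chi$. For all large $N$ and small $\delta$,
\begin{gather*}
  \frac c{\log N}\le\Hlo(N)-h\le\Hup(N)-h\le\frac C{\log N},\\
  \frac c{\log(1/\delta)}\le h_\delta-h\le\frac C{\log(1/\delta)}.
\end{gather*}
If $d=2$, then (S3) follows from (S1), (S2) and the existence of a point in $Q$ where $Dg$ has a non-real eigenvalue.
\end{thm}

We prepare the proof with three lemmas. The first settles the planar case.

\begin{lem}\label{lem_planar}
The last assertion of Theorem~\ref{thm3} holds.
\end{lem}

\begin{pf}
The eigenvalues $\alpha,\beta$ of $A$ are real, with $|\alpha|>1>|\beta|$. Write matrices in a corresponding eigenbasis. By continuity, $Dg$ has non-real eigenvalues $re^{\pm\mathrm{i}\phi}$, $0<\phi<\pi$, at some $x'\in\inter Q$. The upper left entry of $Dg(x')^k$ has the form $r^kr_0\cos(k\phi+\phi_0)$. It is nonpositive for some even $k\ge2$. Indeed, if $\phi/\pi$ is rational, the cosines at even $k$ sum to zero over a period. Otherwise, their arguments are dense on the circle.

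For this $k$, the upper left entry of $Dg(x^*)^k$ is $\alpha^k>0$. So there is $y$ on the segment from $x^*$ to $x'$ such that $P:=Dg(y)^k$ has upper left entry zero. The matrix $B:=PA^n$ then satisfies
\begin{equation*}
  |\tr B|\le C|\beta|^n,\quad \|B\|\le C|\alpha|^n,\quad |\det B|\le C|\alpha\beta|^n .
\end{equation*}
The Cayley--Hamilton theorem gives $\|B^2\|\le C|\alpha\beta|^n=C\,2^{\chi n}$. \hfill\qed
\end{pf}

The second lemma shows that sets become thin while they stay near $x^*$.

\begin{lem}\label{lem_thin}
There are an open ball $O\subset Q$ around $x^*$, a line $E\subset\R^d$ through the origin and $\beta\in(0,1)$ with the following property. If two trajectories with the same input lie in $O$ at all times in $[0;n)$, and $x_n-x_n'\in E$, then $|x_n-x_n'|\le C\beta^n|x_0-x_0'|$.
\end{lem}

\begin{pf}
Split $\R^d=E^-\oplus E^+$ according to the eigenvalues of $A$ of modulus less than one and at least one. Let $E$ be any line in $E^-$. Choose $0<\beta_1<\beta<\beta_2<1$ and norms with $\|Av\|\le\beta_1\|v\|$ on $E^-$ and $\|Av\|\ge\beta_2\|v\|$ on $E^+$. Put $\|v\|:=\max\{\|v^-\|,\|v^+\|\}$. Every matrix $A'$ close enough to $A$ satisfies $\|(A'v)^-\|\le\beta\|v\|$ for all $v$, and $\|(A'v)^+\|>\beta\|v\|$ whenever $\|v^+\|>\|v^-\|$. In particular, it preserves the cone $\{\|v^+\|>\|v^-\|\}$.

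The differences $v_t:=x_t-x_t'$ satisfy $v_{t+1}=A_tv_t$, where $A_t$ is the average of $Dg$ over a segment in $O$. If $O$ is small, the estimates above apply to all $A_t$. Since $v_n$ is not in the cone, no $v_t$ is. Hence $\|v_{t+1}\|=\|v_{t+1}^-\|\le\beta\|v_t\|$ for all $t<n$. \hfill\qed
\end{pf}

A trajectory that leaves $O$ expands volume by more than the minimal factor. One that stays in $O$ produces thin sets, which can be covered efficiently only by passing to much smaller cells. To charge for this last possibility, we give small cells a slightly larger weight than their volume. Let $s(x)$ denote the side length of the cell containing $x$.

\begin{lem}\label{lem_weight}
Assume (S1) and (S2). There is $C_2>0$ such that for every $C_3\ge C_2$ there is $c_2\in(0,1)$ with the following property. For all large $N$ and $C_2\log N\le n\le C_3\log N$, there is $\vartheta\in(0,1)$ such that
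\begin{equation}\label{eq_weight}
  \int_Y s(x)^{-\vartheta}\,dx\le(1-c_2)\,2^{-\chi n}\int_{B'}s(x)^{-\vartheta}\,dx .
\end{equation}
Here $\BC$ is any system of at most $N$ cells, $B'\in\BC$, $\omega\in U^n$, and $Y$ is the set of points of $Q(\omega)\cap\varphi_\omega^{-1}(B')$ that lie in a cell.
\end{lem}

\begin{pf}
Choose $C_2$ with $\beta^{C_2\log N}=N^{-4}$. By (S2), there is $q\in(0,1)$ with $|\det Dg|\ge2^\chi/q$ on $Q\setminus O$. Put $\Theta:=N^22^{\chi n}$, and define $\vartheta$ by $\Theta^\vartheta=q^{-1/2}$. Then $\vartheta<1$ for large $N$, and
\begin{equation*}
  N^{-\vartheta}\le q':=q^{1/(4+2\chi C_3)}<1 .
\end{equation*}
Let $s'$ be the side length of $B'$. We have to bound the integral over $Y$ of
\begin{equation*}
  \Psi(x):=2^{\chi n}(s')^{-d}\bigl(s'/s(x)\bigr)^\vartheta
\end{equation*}
by $1-c_2$. Divide $Y$ into four parts:
\begin{enumerate}
\item[$Y_1$:] the points with $s(x)\le s'/\Theta$;
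\item[$Y_2$:] the remaining points whose trajectory is outside $O$ at some time in $[0;n)$;
\item[$Y_3$:] the points outside $Y_1\cup Y_2$ with $s(x)\le Ns'$;
\item[$Y_4$:] all other points.
\end{enumerate}
Put $p_i:=\vol(\varphi_\omega Y_i)/(s')^d$. The map $\varphi_\omega$ is injective on $Q(\omega)$, so $\sum_ip_i\le1$. Its Jacobian determinant has modulus at least $2^{\chi n}$ on $Y$ and at least $2^{\chi n}/q$ on $Y_2$.

The set $Y_1$ lies in at most $N$ cells of side at most $s'/\Theta$. Since $d-\vartheta\ge1$,
\begin{equation*}
  \int_{Y_1}\Psi\le N2^{\chi n}\Theta^{\vartheta-d}\le\frac1N .
\end{equation*}
Outside $Y_1$ we have $(s'/s(x))^\vartheta\le q^{-1/2}$, and on $Y_4$ we have $(s'/s(x))^\vartheta\le q'$. A change of variables gives
\begin{equation*}
  \int_{Y_2}\Psi\le q^{1/2}p_2,\quad \int_{Y_3}\Psi\le q^{-1/2}p_3,\quad\int_{Y_4}\Psi\le q'p_4 .
\end{equation*}
For a cell $B$, Lemma~\ref{lem_thin} shows that $\varphi_\omega(Y_3\cap B)$ meets every line parallel to $E$ in a set of diameter at most $C\beta^nNs'$. This image lies in $B'$, so by Fubini's theorem its volume is at most $C\beta^nN(s')^d$. Summing over the cells gives $p_3\le C\beta^nN^2\le C/N^2$. Since $q^{1/2}\le q'$, we obtain
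\begin{equation*}
  \int_Y\Psi\le q'+C/N .
\end{equation*}
This proves the lemma with $c_2:=(1-q')/2$. \hfill\qed
\end{pf}

\begin{pf} (of Theorem~\ref{thm3})
Injectivity gives $\vol Q(\omega)\le2^{-\chi n}\vol Q$ for $\omega\in U^n$. Hence $h\ge\chi$. By (S1) and compactness, finitely many inputs suffice to move every point of $Q$ into $K$ in one step. Hence $h=h_{\inv}(Q)$.

\emph{Upper bounds.} For $x\in Q$, consider the trajectory that starts at $x$, runs $d$ times through the sequence
\begin{equation*}
  \underbrace{x^*,\dots,x^*}_{n},\ y_1,\dots,y_k
\end{equation*}
and ends at $x^*$. Let $\omega_x$ be its input word. It has length $\tau=1+d(n+k)$. By (S3), there is $C_4\ge1$ with
\begin{equation*}
  \|D\varphi_{\omega_x}(x)\|=\|(PA^n)^dDg(x)\|\le C_42^{\chi n}.
\end{equation*}
By the chain rule, the second derivative of $\varphi_{\omega_x}$ is bounded by $2^{Cn}$ on $Q(\omega_x)$.

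Let $R:=2^{-C_5n}$, with a large constant $C_5$. Put $X:=\mathsf{N}_R(x^*)$ and $s:=2^{-\chi n}R/(4C_4)$. For large $n$ and $x\in K\cup X$, the trajectory above keeps a distance at least $c$ from the complement of $Q$. If $|z-x|\le s$, the trajectory of $z$ under $\omega_x$ stays within $L^\tau s$ of it. For large $C_5$ and $n$, this is at most $c/2$, and Taylor's formula gives
\begin{equation*}
  |\varphi_{\omega_x}(z)-x^*|\le C_42^{\chi n}s+2^{Cn}s^2\le R/2 .
\end{equation*}
Choose $M\le C\,2^{d\chi n}$ points of $X$ such that every point of $X$ is within $s$ of one of them, and let $\Omega$ consist of their words. Give each point $x\in K\setminus X$ its own word $\omega_x$. This is a code with margin $R/2$ and $\log M\le\chi\tau+C$. Letting $n\to\infty$ gives $h\le\chi$. Thus \eqref{eq_family} holds with $E(n)=C$, and \eqref{eq_convert} yields both upper bounds.

\emph{Lower bounds.} Let $\#\BC\le N$ and $\mathrm{rate}(\BC,\tau)<\infty$. Lemma~\ref{lem_potential}(a), applied to the volume, gives $\tau\le\chi^{-1}\log N$. With $C_3:=C_2+\chi^{-1}$, there is a multiple $n$ of $\tau$ to which Lemma~\ref{lem_weight} applies. Put $\Phi(S):=\int_Ss(x)^{-\vartheta}dx$. Sum \eqref{eq_weight} over all $w\succ v$ and all cells $B'\subseteq S_w$, with $\omega=\omega_{vw}$. By \eqref{eq_desc},
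\begin{equation*}
  \Phi(S_v)\le(1-c_2)\,2^{-\chi n}\sum_{w\succ v}\Phi(S_w).
\end{equation*}
Lemma~\ref{lem_potential}(b) gives
\begin{equation*}
  \mathrm{rate}(\BC,\tau)\ge\chi+\frac{-\log(1-c_2)}{C_3\log N}.
\end{equation*}
Proposition~\ref{prop1} and Lemma~\ref{lem_planar} supply the remaining assertions. \hfill\qed
\end{pf}

\section{Examples}

Let $N(\ep)$ be the least $N$ with $\Hup(N)\le h+\ep$.

\subsection{The H\'enon horseshoe}

The system
\begin{equation*}
  x_{t+1}=5-0.3y_t-x_t^2+u_t,\qquad y_{t+1}=x_t+v_t
\end{equation*}
is studied in \cite{TKZ,KawanChaos}. The bounded orbits of the uncontrolled map form a hyperbolic set on which the map is conjugate to the full two-shift \cite{DN}. So (H1) holds for any compact neighborhood $Q$ of this set, and (H2) holds with $k_0=1$. For a sufficiently small control range and a small neighborhood $K$, Theorem~\ref{thm1} shows that the best abstraction bounds converge to the IE, with
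\begin{equation*}
  \log N(\ep)\le C\ep^{-1}\log(1/\ep).
\end{equation*}
We have not checked whether the control range $0.08$ used in \cite{TKZ} is small enough, and we do not prove a lower bound for this system.

\subsection{Affine horseshoes and parity}\label{sec_parity}

With the digits $0,1,3$, affine horseshoes exist for all $a>4$, and all of them are non-tiling. Indeed, every translate of $\{0,1,3\}$ that contains $2$ meets $\{0,1,3\}$.

With the digits $0,1$, affine horseshoes exist for all $a>2$, and the outcome depends on $a$.

\begin{prop}
Consider an affine horseshoe with digits $0,1$, with $U$ as in Theorem~\ref{thm1} and a sufficiently small compact neighborhood $K$ of $\Lambda$.
\begin{enumerate}
\item[(a)] If $a$ is a quotient of two odd integers, then for small $\ep$,
\begin{equation*}
  c\,\ep^{-1}\le\log N(\ep)\le C\ep^{-1}\log(1/\ep).
\end{equation*}
\item[(b)] If $a$ is an even integer, then $\Hup(N)=h$ for all large $N$.
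\end{enumerate}
\end{prop}

\begin{pf}
(a) Let $a=p/q$ with positive odd $p,q$. Then $pD_2=\{0,p\}+\{0,q\}$. Suppose that translates of this set partition $\Z$, and let $e$ be the indicator function of the set of translations. The function $e_1(j):=e(j)+e(j+q)$ satisfies $e_1(j)+e_1(j+p)=1$. Since $q$ is odd, $e_1(j)+e_1(j+pq)=1$. This says that $e_2(j):=e(j)+e(j+pq)$ satisfies $e_2(j)+e_2(j+q)=1$. Since $p$ is odd, $e_2(j)+e_2(j+pq)=1$, that is,
\begin{equation*}
  e(j)+2e(j+pq)+e(j+2pq)=1\quad\text{for all }j .
\end{equation*}
The middle term must vanish for all $j$, so $e\equiv0$, a contradiction. The horseshoe is thus non-tiling, and Theorems~\ref{thm1} and~\ref{thm2} apply.

(b) For large $k$, use the grid of mesh $a^{-k}$, and put $P:=D_k+[0,a^{1-k})$. This is the set of numbers $\sum_{t\ge0}j_ta^{-t}$ whose base-$a$ digits $j_0,\dots,j_{k-1}$ belong to $\{0,1\}$. The set $X:=P\times[-1,1)$ is a union of cells in $Q$, and the digit $j_k$ is constant on each of them.

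The uncontrolled map shifts the digits to the left. So the input $(-2\lfloor j_k/2\rfloor a^{1-k},0)$ sends such a cell into $X$. There are $a/2$ of these inputs, and they belong to $U$ for large $k$. For any other cell that meets $K$, the image projects to a half-open interval of length $a^{1-k}$ close to $P$. An input in $U$ moves this image into $X$. Group the cells by their inputs. All out-degrees are then at most $a/2$, so $w^*_{\rm m}\le\log(a/2)=h$. \hfill\qed
\end{pf}

The expansions in (a) are dense in $(2,\infty)$. They include $a=3$, where $\Lambda$ projects to a middle-third Cantor set.

\subsection{An open set of planar systems}

Let $Q=[-1,1]^2$, $U=[-9,9]^2$ and
\begin{equation*}
  g(x,y)=(y+y^3,\ 4y-2x-x^3).
\end{equation*}
This map is a diffeomorphism of the plane, and $Q-g(Q)\subset\inter U$. Its Jacobian has trace $4$ and determinant $(2+3x^2)(1+3y^2)$. The determinant has a unique, nondegenerate minimum $2$ at the origin, where the eigenvalues are $2\pm\sqrt2$. At $(0,1)$ the eigenvalues are $2\pm2\mathrm{i}$. Theorem~\ref{thm3} gives $h_{\inv}(Q)=1$ and
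\begin{equation*}
  c\,\ep^{-1}\le\log N(\ep)\le C\ep^{-1}
\end{equation*}
for small $\ep$. The hypotheses that we have just checked persist under $C^3$-small perturbations of $g$. So the same growth of $N(\ep)$ occurs on a $C^3$-open set of maps.

\section{Conclusion and future work}

We have quantified the gap between the IE and its bounds from finite abstractions. Near mixing isolated hyperbolic sets with small inputs and controllable linearization, uniform grids and greedily chosen input words reduce it to $O(\log\log N/\log N)$. For non-tiling affine horseshoes, no abstraction improves on this rate by more than the factor $\log\log N$. For the volume-expanding systems of Theorem~\ref{thm3}, the exact order is $1/\log N$. The same rates describe the cost of small disturbances.

Several questions remain. We do not know whether the factor $\log\log N$ in Theorem~\ref{thm1} is ever necessary. We also do not know whether a logarithmic lower bound holds for typical nonlinear horseshoes, the H\'enon horseshoe in particular, since our argument uses that the inputs act by translations on a fixed Cantor set. Finally, our estimates are asymptotic, and explicit constants would be needed to use them for choosing a grid.

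\end{document}
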